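\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Learning Compositional Functions without Easy Data\\ Requires Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-fold composition task of Wang et al.\ (2025) asks for the image of a point under $k$ permutations of $[N]$ given in context, alternating with $k$ hidden ones. A transformer of width $\tilde O(kN)$ learns the task from an easy-to-hard curriculum. The case for needing the curriculum rests on a statistical query lower bound, which does not cover stochastic gradient descent. We prove an unconditional lower bound for all algorithms. For $N\ge3$ and $k\ge C\log^2N$, a learner that makes $p$ passes over polynomially many hard examples with $S$ bits of memory cannot noticeably beat random guessing unless $pS=\tilde\Omega(k^2N^2)$. This is the square of the description length of the target, and for one pass it is tight up to logarithmic factors. It survives the addition of $ckN/\log N$ easy examples, whereas $\tilde O(kN)$ easy examples reduce the memory needed to $\tilde O(kN)$. Consequently, whatever the optimizer, a shallow transformer trained for a few epochs without a curriculum needs width $\tilde\Omega(kN)$. The extractor criterion behind earlier memory lower bounds cannot exceed $\tilde O(k^2N)$ on this task. We pass that barrier by analyzing blocks of $\Theta(N)$ examples jointly.
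\end{abstract}

\section{Introduction}

Transformers can represent long chains of reasoning with few layers, yet they often fail to learn such chains unless short ones appear in the training data \cite{SHT}. Wang et al.\ \cite{Wang} introduced a clean model of this phenomenon. In their \emph{$k$-fold composition task}, the context lists $k$ random permutations $\sigma_1,\dots,\sigma_k$ of $[N]$. The answer to a query $x$ is $\sigma_k\pi_k\cdots\sigma_1\pi_1(x)$, where $\pi_1,\dots,\pi_k$ are hidden. They prove that statistical query (SQ) learners pay $N^{\Omega(k)}$ when every example has $k$ hops. They also prove that gradient descent trains a transformer of depth $O(\log k)$ and width $\tilde O(kN)$ in polynomial time when examples with $1,2,4,\dots,k$ hops are available.

Their work leaves two questions. First, does the lower bound apply to actual training? As they point out, the link between SQ and gradient descent is heuristic. Indeed, stochastic gradient descent with small batches can simulate algorithms outside the SQ model \cite{AS,AKMSS}. Second, must the model be so large? The target is described by $kN\log N$ bits, while their transformer has $\tilde\Theta(k^2N^2)$ parameters, and they ask whether a smaller model could learn the task.

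We show that the model cannot be made substantially smaller if the easy data is removed. Without easy data, $\tilde\Theta(k^2N^2)$ bits is the least memory with which any algorithm learns the task from polynomially many examples. This is the cost of storing $kN$ contexts verbatim. Each answer depends on only $k$ of the $kN$ tokens in its context, so one might hope to discard the rest. However, the hidden permutations determine which tokens matter, and our result says that no way of summarizing the examples saves more than logarithmic factors.

\paragraph{Our contributions.} We consider arbitrary learners that make $p$ passes over $n$ examples with $S$ bits of memory.
\begin{enumerate}
\item \textbf{A nearly tight memory lower bound.} Theorem~\ref{thm:main} shows that if $k\ge C\log^2(nN)$, then learning from $k$-hop examples requires
\[
pS\ \ge\ c\,\frac{k^2N^2\log N}{\log^2(nN)},
\]
even with the help of $ckN/\log N$ easy examples. For one pass and polynomial $n$, both the memory bound and the number of easy examples are optimal up to logarithmic factors (Proposition~\ref{prop:upper}).
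\item \textbf{Exponential sample complexity beyond SQ.} Theorem~\ref{thm:few} covers constant $k$ and exponentially long streams. It shows that every one-pass learner with $kN^{2-\zeta}$ bits needs $N^{\Omega(\zeta k)}$ examples.
\item \textbf{A lower bound method for blocks of examples.} A single example of this task has poor extraction properties. We prove that the product of the centered likelihood ratios of $\Theta(N)$ examples has very strong ones (Proposition~\ref{prop:extract}), and we show how to turn such a block property into a memory lower bound.
\end{enumerate}

\subsection{Related Work: Compositional Tasks}

The task of \cite{Wang} builds on the $k$-hop task of Sanford, Hsu and Telgarsky \cite{SHT}. Giapitzakis et al.\ \cite{GFNL} prove a related SQ lower bound for semiautomata. Rajaraman et al.\ \cite{Raj} and Huang et al.\ \cite{Huang} analyze explicit and implicit curricula for compositional reasoning. On model size, \cite{Wang} use a packing argument to show that $\Omega(kN\log N)$ bits are needed to represent the target. We know of no published lower bound beyond this on the memory needed to learn it.

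\subsection{Related Work: Learning with Bounded Memory}\label{sec:related}

Following questions of Shamir \cite{Shamir} and of Steinhardt, Valiant and Wager \cite{SVW}, Raz \cite{Raz16} proved that learning parities on $s$ bits takes $\Omega(s^2)$ memory or exponentially many examples. The bound was extended to many other problems \cite{Raz17,GRT18,BOY}, and then to two and to constantly many passes \cite{GRT19,LTWY}. A recent preprint \cite{Passes} treats parity with polynomially many passes, showing for instance that $\lceil\sqrt s\rceil$ passes require $\Theta(s^{3/2})$ bits. Thus a tradeoff between passes and memory is not new in itself. Our contribution is the size of the bound for the composition task.

The closest general tool is the extractor criterion of Garg, Raz and Tal \cite{GRT18}. Suppose that labels are nearly unbiased on every rectangle formed by a $2^{-a}$ fraction of the inputs and a $2^{-b}$ fraction of the targets. Then sample-efficient learning takes $\Omega(ab)$ bits. For $k$-fold composition, fix one route through the $k$ levels. An $N^{-k}$ fraction of the targets and an $N^{-k-1}$ fraction of the inputs follow it, and the label is constant on the resulting rectangle. So one of $a,b$ is $O(k\log N)$, while the other is $O(kN\log N)$. A criterion of this form therefore gives at most $O(k^2N\log^2N)$. When $k$ is polylogarithmic in $N$, this is essentially the description length of the target, whereas our bound is its square.

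Our proof uses several earlier ideas. Truncating large likelihood ratios and taking a union bound over final memory states come from Raz \cite{Raz17}. Splitting an expansion at the time when its degree reaches a threshold is a device from pseudorandomness \cite{HLV,FK}, and measuring degree by the number of examples involved follows \cite{BBHLS}. Lemma~\ref{lem:kernel} is a second-moment argument of the kind used for two-source extractors \cite{CG}. Lemma~\ref{lem:lonely} is in the spirit of Bordenave's moment bounds for centered permutation matrices \cite{Bor}. The proofs below are self-contained.

\section{Preliminaries}

\textbf{Notation.} Logarithms are in base two. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ suppress powers of $\log(kN)$. We assume $N\ge3$ throughout. We identify an element of the symmetric group $S_N$ with its permutation matrix.

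\subsection{The Task and the Data}

The hidden tuple $\pi$ is uniform on $(S_N)^k$. We call the indices $i\in[k]$ \emph{levels} and read them modulo $k$. For $\sigma\in(S_N)^k$, $x\in[N]$ and $1\le r\le k$, let
\[
\hop_i^r(\sigma,x)=\sigma_{i+r-1}\pi_{i+r-1}\cdots\sigma_i\pi_i(x).
\]
The $k$-fold composition is $f_\pi=\hop_1^k$. Its cyclic variant is $f^{\rm cyc}_\pi(\sigma,i,x)=\hop_i^k(\sigma,x)$. The \emph{advantage} $\adv^\pi(\hat f)$ of a predictor is its accuracy on uniform inputs minus $1/N$. Our lower bounds hold for both targets.

\begin{definition}[Hard stream]
An \emph{$h$-hard stream} of length $n$ has a fixed schedule $(i_t,h_t)_{t\le n}$ with $h\le h_t\le k$. Its examples are $Z_t=(\sigma^t,x_t,y_t)$, where the pairs $(\sigma^t,x_t)$ are independent and uniform, and $y_t=\hop_{i_t}^{h_t}(\sigma^t,x_t)$.
\end{definition}

The case $h=k$ is training on the target alone. Smaller $h$ allows any curriculum whose shortest examples have $h$ hops. Random schedules, such as data mixtures or uniform starting levels, are covered by conditioning on the schedule.

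\subsection{Learners with Bounded Memory}

\begin{definition}[Learner]
A \emph{$p$-pass learner with $S$ bits} reads the stream $p$ times in the same order, keeping a state in $\{0,1\}^S$ between examples. Each new state is an arbitrary function of the old state, the current example, the pass number and the position in the stream. The output is a predictor determined by the final state.

The updates and the output may also depend on random coins and on an \emph{$H$-bit hint}, meaning any random variable with at most $2^H$ values, possibly depending on $\pi$ and the data. The coins and the hint do not count toward $S$.
\end{definition}

There is no limit on the time or workspace used to process one example. Every finite-precision training algorithm that visits the data in a fixed order is such a learner. Its state consists of the weights, the optimizer's statistics and the partial sum of the current minibatch gradient.

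\begin{remark}[Easy examples are a hint]\label{rem:hint}
Suppose that the learner also receives $M$ examples of arbitrary hop lengths, whose inputs are independent of $\pi$ and of the stream. Their inputs can be regarded as coins, and their labels as a hint of $M\log N$ bits. The learner may then consult them at any time at no cost in memory.
\end{remark}

\section{Upper Bounds}

Any one of three resources is enough to learn the task: easy data, memory, or a very long stream. These simple bounds show how strong a lower bound can be.

\begin{proposition}\label{prop:upper}
In each of the following settings, a one-pass learner predicts $f_\pi$ with accuracy at least $0.99$, with probability at least $0.99$:
\begin{enumerate}
\item[(i)] $O(kN\log(kN))$ one-hop examples with uniform starting levels, and $O(kN\log N)$ bits;
\item[(ii)] $O(kN\log N)$ examples of $f_\pi$, and $O(k^2N^2\log^2N)$ bits;
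\item[(iii)] $N^{O(k)}$ examples of $f_\pi$, and $O(kN\log N)$ bits.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The learner in (ii) stores its entire training set and then searches exhaustively.

\section{Memory Lower Bound}

\subsection{Main Theorems}

\begin{theorem}[Quadratic memory]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $N\ge3$ and $C\log^2(nN)\le h\le k$. Consider a $p$-pass learner with $S$ bits and a hint of at most $chN$ bits, run on an $h$-hard stream of length $n$. If
\[
pS\ \le\ c\,\frac{h^2N^2\log N}{\log^2(nN)},
\]
then its advantage is at most $2^{-ch}$, except with probability $2^{-chN}$ over $\pi$, the data and the coins.
\end{theorem}

Take $h=k$ and $p=1$. Together with Proposition~\ref{prop:upper}(ii), the theorem shows that the memory needed to learn from polynomially many hard examples is $\tilde\Theta(k^2N^2)$, once $k$ exceeds a constant multiple of $\log^2N$. The next theorem removes the condition $h\ge C\log^2(nN)$, at the price of a smaller memory bound and fewer passes.

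\begin{theorem}[Exponentially many examples]\label{thm:few}
There is an absolute constant $c>0$ such that the following holds. Let $j$ be an integer with $\sqrt N\le j\le cN$, and put $\alpha=j/N$. Consider a $p$-pass learner with $S$ bits and a hint of at most $chj$ bits, run on an $h$-hard stream of length $n$. If
\[
pS\le c\,hj^2\log N\qquad\text{and}\qquad (nN)^p\le\alpha^{-ch},
\]
then its advantage is at most $\alpha^{ch}$, except with probability $\alpha^{chj}$.
\end{theorem}

\begin{remark}
Fix $\zeta\in(0,1]$, let $N$ be large, and take $h=k$ and $j=\lceil N^{1-\zeta/2}\rceil$. For $k$ at least a large multiple of $1/\zeta$, every one-pass learner with $kN^{2-\zeta}$ bits needs $N^{\Omega(\zeta k)}$ examples. This is the sample size that \cite{Wang} predict heuristically from their SQ bound. By Proposition~\ref{prop:upper}(iii), the exponent has the right order in $k$.
\end{remark}

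\subsection{Consequences for Transformers}

\begin{corollary}\label{cor:width}
Fix $a\ge1$, and let $k\ge C_a\log^2N$ for a large enough constant $C_a$. Suppose that a model with $P$ trainable parameters is trained for $p$ epochs in a fixed order, by any method that keeps $\tilde O(1)$ bits per parameter. The data consists of at most $(kN)^a$ examples with $k$ hops and at most $ckN/\log N$ examples with fewer hops. If the model reaches advantage $0.01$ with probability at least $0.01$, then
\[
pP=\tilde\Omega(k^2N^2).
\]
In particular, a transformer of depth $\tilde O(1)$ and width $d$, trained for $\tilde O(1)$ epochs, must have $d=\tilde\Omega(kN)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $h=k$ and $S=\tilde O(P)$, using Remark~\ref{rem:hint}. A transformer of depth $L$ has $P=O(Ld^2+LdN+kNd)$. This count allows feedforward layers of width $O(d)$, a readout at each layer, and trainable token and position embeddings.
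\end{proof}

The threshold agrees, up to logarithmic factors, with the width $kN(3+\log k)$ used in \cite{Wang}. They also suggest reaching width $\tilde O(1)$ by making the embedding of each triple $(i,x,\sigma_i(x))$ trainable. Such a model has $\tilde O(kN^2)$ parameters, so it needs easy data whenever $k$ is superpolylogarithmic in $N$ and the number of epochs is $\tilde O(1)$.

\subsection{Proof Sketch}\label{sec:sketch}

Let $P^\pi$ be the law of the stream given $\pi$. Let $P^0$ be the \emph{null law}, under which the labels are independent and uniform. We write $\E_Z$ for expectation under $P^0$, and $\E_\pi$ for the uniform average over $\pi$. The density of $P^\pi$ with respect to $P^0$ is $\prod_t(1+\ell_t^\pi)$, where
\[
\ell_t^\pi=N\cdot\1\{y_t=\hop_{i_t}^{h_t}(\sigma^t,x_t)\}-1 .
\]
For a set $T$ of examples put $\ell_T^\pi=\prod_{t\in T}\ell_t^\pi$, so that $|\ell_T^\pi|\le N^{|T|}$.

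\subsubsection{Step 1: Extraction from Blocks}

\begin{definition}[Block extraction]\label{def:extract}
We say that $h$-hard examples are \emph{$(j,B,\epsilon)$-extracting} if the following holds for every set $T$ of $j$ examples in every $h$-hard stream. There is a function $\psi_T(Z_T)\ge0$ with $\E_Z\psi_T\le\epsilon$ such that
\[
P^0\Big(\big|\E_\pi[\varphi(\pi)\,\ell_T^\pi]\big|>\psi_T\Big)\le2^{-B}
\qquad\text{for every }\varphi:(S_N)^k\to[-1,1].
\]
\end{definition}

The function $\psi_T$ is chosen before $\varphi$. It absorbs rare coincidences inside the block, and we pay for it only once. The exceptional event depends on $\varphi$, and we pay for it once per memory state.

\begin{proposition}\label{prop:extract}
There is an absolute constant $\alpha_0>0$ such that $h$-hard examples are $(j,B,\epsilon)$-extracting in each of the following cases:
\begin{enumerate}
\item[(a)] $h\ge64$, \ $\sqrt N\le j\le\alpha_0N$, \ $B=\frac1{50}hj^2\log N$, \ $\epsilon=\big(N^2(j/N)^{h/100}\big)^j$;
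\item[(b)] $h\ge2$, \ $j=1$, \ $B=h/24$, \ $\epsilon=2N\cdot2^{-h/(8N)}$.
\end{enumerate}
\end{proposition}

Part (b) is needed only for bounded $N$. In part (a) with $j=\Theta(N)$ and $h=k$, the parameter $B$ is a constant fraction of the number of bits in the whole block.

To prove (a), we compute the correlation over $\pi$ between two blocks, viewing their $2j$ examples as walkers that move through the levels. Paths on which walkers of the same block often meet are put into $\psi_T$. On the remaining paths, a walker that stands alone contributes a small factor, because $\ell_t^\pi$ is centered. To avoid standing alone, most walkers must meet a walker of the other block at most levels. This is unlikely unless the two blocks contain many pairs of permutations that agree on $j$ points.

\subsubsection{Step 2: From Blocks to Streams}

We bound the likelihood ratio of the learner's state. Expand $\prod_t(1+\ell_t^\pi)$, and group the terms according to their last $j$ examples. This expresses the ratio at one time in terms of earlier ratios multiplied by some $\ell_T^\pi$. If the earlier ratios are not too large, block extraction shows that each further gain of a factor $\Lambda=(nN)^j$ requires an event of probability $2^{-B}$. A transcript of $pS$ bits can account for only $m\approx pS/B$ such events. So a crude bound on the ratio improves itself to $\theta_\star=\Lambda^{m+1}$.

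The crude bound comes from halving the stream. If each half has ratio at most $\theta_\star$, then the whole has ratio at most $4\theta_\star^2$, which improves back to $\theta_\star$. These statements hold outside a small error, which grows by a factor polynomial in $p\theta_\star$ at each of the $\log n$ doublings. The argument therefore works when $m\log\Lambda\cdot\log n$ is small compared with $\log(1/\epsilon)$. This allows $m\approx h/\log^2(nN)$, and $mB$ is the bound in Theorem~\ref{thm:main}. Appendices~\ref{app:extract} and~\ref{app:stream} give the complete proofs.

\section{Discussion and Future Directions}

\paragraph{Models above the threshold.} The transformer of \cite{Wang} exceeds our memory bound by logarithmic factors, so we do not prove that this particular model needs its curriculum. Proposition~\ref{prop:upper}(ii) shows that no argument based on memory alone can go beyond $O(k^2N^2\log^2N)$ bits. Hardness for larger models must use the running time or the form of the training algorithm.

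\paragraph{Passes and reshuffling.} Theorem~\ref{thm:main} allows any number of passes, but they must share one order. Our proof does not cover reshuffling between epochs. We also do not know whether the factor $p$ is tight when $p$ is large. Training on a fresh example at every step is the case $p=1$ and is fully covered.

\paragraph{Longer streams.} Theorem~\ref{thm:main} applies up to $n=2^{\Theta(\sqrt k)}$. For one pass, Theorem~\ref{thm:few} continues to $n=2^{\Theta(k)}$ with a bound of order $kN^2\log N$. It is open whether order $k^2N^2$ bits remain necessary in that range.

\paragraph{Several questions per context.} As in \cite{Wang}, each context comes with one question. If a context came with several questions, their answers would share the cost of storing it. It would be interesting to determine the memory threshold as a function of their number.

\begin{thebibliography}{99}\small
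\bibitem{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021.
\bibitem{AS} E.~Abbe and C.~Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.
\bibitem{BOY} P.~Beame, S.~Oveis Gharan, and X.~Yang. Time-space tradeoffs for learning from small test spaces: Learning low degree polynomial functions. arXiv:1708.02640, 2017.
\bibitem{Bor} C.~Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2020.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.
\bibitem{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 1988.
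\bibitem{FK} M.~Forbes and Z.~Kelley. Pseudorandom generators for read-once branching programs, in any order. In \emph{FOCS}, 2018.
\bibitem{GRT18} S.~Garg, R.~Raz, and A.~Tal. Extractor-based time-space lower bounds for learning. In \emph{STOC}, 2018. arXiv:1708.02639.
\bibitem{GRT19} S.~Garg, R.~Raz, and A.~Tal. Time-space lower bounds for two-pass learning. In \emph{CCC}, 2019.
\bibitem{GFNL} G.~Giapitzakis, K.~Fountoulakis, E.~Nichani, and J.~D.~Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
\bibitem{HLV} E.~Haramaty, C.~H.~Lee, and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM J. Comput.}, 2018.
\bibitem{Huang} Y.~Huang, Z.~Wen, Y.~Chi, Y.~Wei, A.~Singh, Y.~Liang, and Y.~Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
\bibitem{LTWY} X.~Lyu, A.~Tal, H.~Wu, and J.~Yang. Tight time-space lower bounds for constant-pass learning. In \emph{FOCS}, 2023. arXiv:2310.08070.
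\bibitem{Passes} \emph{Parity learning beyond constant passes}. Preprint, arXiv:2612.46031.
\bibitem{Raj} N.~Rajaraman, A.~Huang, M.~Dudik, R.~Schapire, D.~Foster, and A.~Krishnamurthy. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.
\bibitem{Raz16} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}, 2016.
\bibitem{Raz17} R.~Raz. A time-space lower bound for a large class of learning problems. In \emph{FOCS}, 2017.
\bibitem{SHT} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.
\bibitem{Shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}, 2014.
\bibitem{SVW} J.~Steinhardt, G.~Valiant, and S.~Wager. Memory, communication, and statistical queries. In \emph{COLT}, 2016.
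\bibitem{Wang} Z.~Wang, E.~Nichani, A.~Bietti, A.~Damian, D.~Hsu, J.~D.~Lee, and D.~Wu. Learning compositional functions with transformers from easy-to-hard data. In \emph{COLT}, 2025. arXiv:2505.23683.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) A one-hop example at level $i$ reveals $\pi_i(x)=\sigma_i^{-1}(y)$. The learner writes this in a table. By the coupon collector bound, the table is complete after $O(kN\log(kN))$ examples with probability $0.99$.

(ii) Store all $n$ examples, using $O(kN\log N)$ bits each, and output a consistent $f_{\pi'}$. The probability that some function with accuracy below $0.99$ is consistent is at most $(N!)^k\,0.99^n$. So $n=O(kN\log N)$ suffices.

(iii) Call a sequence $(a_1,b_1,\dots,a_k,b_k)\in[N]^{2k}$ \emph{correct} if $\pi_i(a_i)=b_i$ for all $i$. An example \emph{tests} the sequence if $x=a_1$ and $\sigma_i(b_i)=a_{i+1}$ for all $i<k$. This has probability $N^{-k}$. The test \emph{rejects} if $y\ne\sigma_k(b_k)$.

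A correct sequence is never rejected. If only the last pair is wrong, every test rejects. Otherwise, let $i<k$ index the first wrong pair. Conditionally on a test, the true trajectory after $\sigma_i$ is uniform on $N-1$ points. Applying further independent random permutations cannot increase the largest point mass. So the test rejects with probability at least $1-1/(N-1)\ge1/2$.

Examine the sequences one at a time, spending $CkN^k\log N$ examples on each. Copy into a table the pairs of every sequence that is never rejected. By a union bound, the table equals $\pi$ with probability $0.99$.
\end{proof}

\section{Block Extraction}\label{app:extract}

Fix a block $Z=(Z_1,\dots,Z_j)$ and its schedule, and write $\ell^\pi(Z)$ for $\ell^\pi_{[j]}$. Put $J=I-\frac1N\1\1^\top$ and $U_i=\pi_iJ$, so that $U_i(b,a)=\1\{\pi_i(a)=b\}-1/N$. The projection $J$ commutes with permutation matrices. Hence, with $i'_t=i_t+h_t-1$,
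\begin{equation}\label{eq:matrix}
\ell_t^\pi=N\,e_{y_t}^\top\,\sigma^t_{i'_t}U_{i'_t}\cdots\sigma^t_{i_t}U_{i_t}\,e_{x_t}.
\end{equation}
Let $\agr(\sigma,\sigma')$ be the number of points on which two permutations agree.

We will use the following union bound several times. Suppose that at most $r$ trials are revealed in order, and each succeeds with conditional probability at most $q\le1$. Then
\begin{equation}\label{eq:trials}
\Pr[\text{at least $s$ successes}]\le2^rq^s .
\end{equation}

\subsection{Reduction to a Kernel Bound}

\begin{lemma}\label{lem:kernel}
Let $G^\pi(Z)$ be any function, and put $K(Z,Z')=\E_\pi[G^\pi(Z)G^\pi(Z')]$. Suppose that $|K|\le K_{\max}$ everywhere. Suppose also that, for each $Z$, we have $|K(Z,Z')|\le\kappa$ except with probability $\beta$ over a null block $Z'$. Then the inequality in Definition~\ref{def:extract} holds with
\[
\psi=\sqrt{2\kappa}+\E_\pi|\ell^\pi-G^\pi|\qquad\text{and}\qquad2^{-B}=\beta K_{\max}/\kappa .
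\]
\end{lemma}

\begin{proof}
Fix $\varphi$. Let $g(Z)$ be the sign of $\E_\pi[\varphi G^\pi(Z)]$ when its absolute value exceeds $\sqrt{2\kappa}$, and zero otherwise. Put $q=P^0(g\ne0)$. By Cauchy--Schwarz,
\[
2\kappa q^2\le\big(\E_\pi[\varphi\,\E_Z(gG^\pi)]\big)^2\le\E_{Z,Z'}[g(Z)g(Z')K(Z,Z')]\le\kappa q^2+q\beta K_{\max}.
\]
Thus $q\le\beta K_{\max}/\kappa$. Wherever $g=0$, we have $|\E_\pi[\varphi\ell^\pi]|\le\psi$.
\end{proof}

\subsection{Single Examples}

\begin{proof}[Proof of Proposition~\ref{prop:extract}(b)]
Take $G^\pi=\ell^\pi$ and $K_{\max}=N^2$. For any matrix $A$, the matrix $\E_\pi[U_iAU_i^\top]$ commutes with all permutation matrices and annihilates $\1$. It is therefore a multiple of $J$, and taking traces shows that it equals $\frac{\Tr(JA)}{N-1}J$. Also $\Tr(J\sigma J\sigma'^\top)=\agr(\sigma,\sigma')-1$. Applying these identities level by level in \eqref{eq:matrix} gives
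\[
|K(Z,Z')|\le N^2\prod_i\frac{|\agr(\sigma_i,\sigma_i')-1|}{N-1}.
\]
The product is over the $r=h_1-1\ge h/2$ levels of the example other than the last. Each factor is at most $1$, and at most $1-1/(N-1)$ when $\sigma_i\ne\sigma'_i$.

By \eqref{eq:trials}, $\sigma_i=\sigma_i'$ holds on at least half of these levels with probability at most $2^r6^{-r/2}\le2^{-h/8}=:\beta$. Otherwise $|K|\le N^22^{-h/(4N)}=:\kappa$. Since $N\ge3$, we have $\beta K_{\max}/\kappa\le2^{-h/24}$. Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

\subsection{Centered Moments of a Random Permutation}

For $a,b\in[N]^r$ and a uniform $\rho\in S_N$, define
\[
\mu(a,b)=\E_\rho\prod_{v=1}^r\Big(\1\{\rho(a_v)=b_v\}-\frac1N\Big).
\]
A coordinate of $a$ is \emph{lonely} if its value occurs only once in $a$.

\begin{lemma}\label{lem:lonely}
If $r\le N/4$ and $a\in[N]^r$ has $s$ lonely coordinates, then $\sum_b|\mu(a,b)|\le8^r(r/N)^{s/4}$.
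\end{lemma}

\begin{proof}
Condition on the images under $\rho$ of the coordinates that are not lonely. The product of their factors has absolute sum at most $2^{r-s}$ over the corresponding coordinates of $b$. This settles the case $s=0$, so assume $s\ge1$.

The images of the lonely coordinates form a uniform injection into a set of size $N'$, where $N-r+s\le N'\le N$. Let $\phi$ be its density with respect to the uniform measure on $[N]^s$. The conditional expectation of the product of the lonely factors is $N^{-s}J^{\otimes s}\phi$. Its absolute sum is at most $\|J^{\otimes s}\phi\|$, where the norm is that of $L^2$ of the uniform measure.

Write $(N')_i=N'(N'-1)\cdots(N'-i+1)$. A marginal of $\phi$ on $i$ coordinates has squared norm $N^i/(N')_i$. A gamma variable $\Gamma$ with shape $N'+1$ and unit scale satisfies $\E\Gamma^{-i}=1/(N')_i$. Expanding the projection $J^{\otimes s}$ therefore gives
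\[
\|J^{\otimes s}\phi\|^2=\sum_{i=0}^s(-1)^{s-i}\binom si\frac{N^i}{(N')_i}
=\E\Big(\frac N\Gamma-1\Big)^s=\frac{\E(N-\Gamma')^s}{(N')_s},
\]
where $\Gamma'$ is a gamma variable with shape $\nu=N'-s+1\in[N-r,N]$.

Put $\lambda=\sqrt{r/N}\le1/2$. The gamma moment generating function gives $\E e^{\pm\lambda(\Gamma'-\nu)}\le e^{\nu\lambda^2}\le e^r$. Hence $\E e^{\lambda|N-\Gamma'|}\le2e^{3r/2}$, and
\[
\E|N-\Gamma'|^s\le s!\,\lambda^{-s}\cdot2e^{3r/2}\le2e^{3r/2}(rN)^{s/2}.
\]
Since $(N')_s\ge(N/2)^s$, we get $\|J^{\otimes s}\phi\|^2\le2^{s+1}e^{3r/2}(r/N)^{s/2}$. Taking the square root and multiplying by $2^{r-s}$ proves the claim.
\end{proof}

\subsection{Blocks of Many Examples}

\begin{proof}[Proof of Proposition~\ref{prop:extract}(a)]
Put $\alpha=j/N\le\alpha_0$, where $\alpha_0\le1/10$ is a sufficiently small constant. The hypotheses imply $j\ge\sqrt N\ge1/\alpha_0$, so $j$ and $N$ are large.

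\paragraph{Expansion into paths.} Regard example $t$ as a walker. A \emph{visit} is a pair $(t,i)$ with $i\in\{i_t,\dots,i'_t\}$. Since $h_t\le k$, a walker visits each level at most once. The number of visits is $D=\sum_th_t\ge jh$.

A \emph{path system} of $Z$ assigns to each visit a \emph{position} $a_{t,i}\in[N]$ and a \emph{value} $b_{t,i}\in[N]$, subject to
\[
a_{t,i_t}=x_t,\qquad a_{t,i+1}=\sigma_i^t(b_{t,i})\ \text{ for }i\ne i_t',\qquad y_t=\sigma^t_{i_t'}(b_{t,i_t'}).
\]
By \eqref{eq:matrix},
\begin{equation}\label{eq:paths}
\ell^\pi(Z)=N^j\sum_{\text{path systems}}\ \prod_{(t,i)}U_i(b_{t,i},a_{t,i}).
\end{equation}
A visit is \emph{crowded} if another walker of the same block has the same position at that level. Let $G^\pi(Z)$ be the part of \eqref{eq:paths} that comes from systems with fewer than $D/8$ crowded visits. Each column of $U_i$ has absolute sum at most $2$. Thus $|G^\pi|\le N^j2^D$, and we may take $K_{\max}=N^{2j}4^D$.

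\paragraph{The discarded systems.} Fixed arrays $a,b\in[N]^D$ form a path system of a null block with probability $N^{-D-j}$. Summing over $b$ first, we get for every $\pi$
\[
\E_Z|\ell^\pi-G^\pi|\le2^D\Pr_{a\text{ uniform}}[a\text{ has at least }D/8\text{ crowded visits}].
\]
Reveal the coordinates of $a$ in order. Each repeats an earlier position at its level with conditional probability at most $\alpha$. Having $D/8$ crowded visits requires at least $D/16$ repeats. So \eqref{eq:trials} gives
\begin{equation}\label{eq:crowded}
\E_Z|\ell^\pi-G^\pi|\le4^D\alpha^{D/16}.
\end{equation}

\paragraph{The exceptional pairs of blocks.} Fix $Z$, and let $Z'$ be a null block with the same schedule. Call a visit $(t',i)$ of $Z'$ \emph{heavy} if its context permutation agrees with some $\sigma_i^t$, $t\in[j]$, on at least $j$ points. Distinct visits are heavy independently, each with probability at most $j\binom Nj/(N)_j=1/(j-1)!$. Thus $Z'$ has fewer than $D/8$ heavy visits, except with probability
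\[
\beta=2^D\big((j-1)!\big)^{-D/8}.
\]
We claim that whenever $Z'$ has fewer than $D/8$ heavy visits,
\begin{equation}\label{eq:kappa}
|K(Z,Z')|\le\kappa:=N^{4j}\,100^D\alpha^{D/32}.
\end{equation}

\paragraph{Ordering the levels.} Consider the $2j$ walkers of both blocks together. Let $a^{(i)},b^{(i)}\in[N]^{r_i}$ list their positions and values at level $i$. Here $r_i\le2j$ and $\sum_ir_i=2D$. The hidden permutations are independent, so
\[
K(Z,Z')=N^{2j}\sum\ \prod_{i=1}^k\mu(a^{(i)},b^{(i)}),
\]
where the sum is over pairs of retained path systems.

A walker may wrap around from level $k$ to level $1$, so we cut the cycle there. Call a visit an \emph{entry} if it is at level $1$ or is the first visit of its walker. Call it an \emph{exit} if it is at level $k$ or is the last visit of its walker. There are at most $4j$ exits. The positions of first visits are prescribed, so there are at most $N^{2j}$ choices for the positions of all entries.

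Fix one such choice. Any array $b\in[N]^{2D}$ of values then determines the remaining positions through the rule $a_{t,i+1}=\sigma_i^t(b_{t,i})$, and $a^{(i)}$ depends only on $b^{(i-1)}$. Dropping the constraints at the exits, we obtain
\begin{equation}\label{eq:linear}
|K(Z,Z')|\le N^{4j}\max_{\text{entry positions}}\ \sum_{b\in\mathcal B}\ \prod_{i=1}^k|\mu(a^{(i)},b^{(i)})|.
\end{equation}
Here $\mathcal B$ is the set of arrays for which each block has fewer than $D/8$ crowded visits. Let $s_i$ be the number of lonely coordinates of $a^{(i)}$, and put $s=\sum_is_i$. We split the sum according to $s$.

\paragraph{Arrays with $s\ge D/8$.} Sum over $b^{(k)},b^{(k-1)},\dots,b^{(1)}$ in that order, and apply Lemma~\ref{lem:lonely} with $r_i/N\le2\alpha$. This gives
\[
\sum_b\prod_i|\mu(a^{(i)},b^{(i)})|\,(2\alpha)^{-s_i/4}\le8^{2D}.
\]
So these arrays contribute at most $64^D(2\alpha)^{D/32}$ to the sum in \eqref{eq:linear}.

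\paragraph{Arrays with $s<D/8$.} For $a,b\in[N]^r$ we have $|\mu(a,b)|\le2^rQ(a,b)$, where
\[
Q(a,b)=\E_\rho\prod_{v=1}^r\Big(\frac12\1\{\rho(a_v)=b_v\}+\frac1{2N}\Big)
\]
is a probability distribution in $b$. These arrays therefore contribute at most $4^D\Pr[b\in\mathcal B,\ s<D/8]$, where $b^{(i)}$ is drawn from $Q(a^{(i)},\cdot)$ for $i=1,\dots,k$ in turn.

One level of this process can be sampled as follows. Each walker tosses a fair coin. On heads, it forms a group by itself and receives an independent uniform value. The other walkers are grouped by position, and their groups receive distinct uniform values. Reveal the values one group at a time. Given the past, each is uniform on a set of size at least $N-2j\ge N/2$.

Call a group \emph{clean} if it has a single walker, or if it has exactly one walker from each block and the visit from $Z'$ is not heavy. The \emph{destination} of a walker is the image of its value under its own context permutation at this level. A clean group \emph{collides} if one of its destinations equals a destination of an earlier group at this level, or if its two walkers have the same destination. At most $2\cdot2j+j$ values cause a collision, so a collision has conditional probability at most $10\alpha$. There are at most $2D$ groups over all levels. By \eqref{eq:trials}, the total number $W$ of collisions satisfies
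\[
\Pr[W\ge D/8]\le4^D(10\alpha)^{D/8}.
\]

We now show that $b\in\mathcal B$ and $s<D/8$ force $W\ge D/8$. A group that is not clean is of one of two kinds.
\begin{itemize}
\item It contains two walkers of the same block. Then at least two of its visits are crowded, and at most one is not. Such groups contain at most $\frac32\cdot\frac D4$ visits in total.
\item It is a pair containing a heavy visit. Such groups contain at most $2\cdot\frac D8$ visits in total.
\end{itemize}
Hence at least $2D-\frac{5D}8-2W-4j$ visits lie in clean groups that do not collide and are not exits. At each level, these visits have distinct destinations, which become distinct positions at the next level. On the other hand, the number of occupied pairs (level, position) is at most $s+\frac{2D-s}2<D+\frac D{16}$. Since $4j\le4D/h\le D/16$, we conclude that
\[
2W>2D-\frac{5D}8-\frac D{16}-D-\frac D{16}=\frac D4 .
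\]
So the arrays with $s<D/8$ contribute at most $16^D(10\alpha)^{D/8}$. The two contributions add up to at most $(66^D+22^D)\alpha^{D/32}$, which proves \eqref{eq:kappa}.

\paragraph{Conclusion.} Apply Lemma~\ref{lem:kernel}. By \eqref{eq:crowded} and \eqref{eq:kappa}, if $\alpha_0$ is small enough then
\[
\E_Z\psi\le\sqrt{2\kappa}+4^D\alpha^{D/16}\le N^{2j}(20\alpha^{1/64})^D\le N^{2j}\alpha^{D/100}\le\big(N^2\alpha^{h/100}\big)^j .
\]
Also $K_{\max}/\kappa\le N^D$. Since $j\ge\sqrt N$ is large, we have $\log(j-1)!\ge\frac13j\log N$. Therefore
\[
\log\frac{\kappa}{\beta K_{\max}}\ge D\Big(\frac{j\log N}{24}-1-\log N\Big)\ge\frac{hj^2\log N}{50}.\qedhere
\]
\end{proof}

\section{From Block Extraction to Memory Lower Bounds}\label{app:stream}

In Sections~\ref{app:protocols}--\ref{app:accuracy} we fix $n,p,S\ge1$ and assume that $h$-hard examples are $(j,B,\epsilon)$-extracting. Put $\Lambda=(nN)^j$. On any stream of length at most $n$,
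\begin{equation}\label{eq:low}
\sum_{|T|<j}|\ell_T^\pi|\le\sum_{i<j}(nN)^i\le\Lambda .
\end{equation}

We also record one consequence of Definition~\ref{def:extract}. If $|T|=j$ and $(A_v)$ is a family of at most $2^b$ disjoint events determined by the stream, then
\begin{equation}\label{eq:compress}
\E_\pi\sum_v\big|\E_Z[\1_{A_v}\ell_T^\pi]\big|\le\epsilon+2^{b-B}N^j .
\end{equation}
Indeed, by the triangle inequality we may fix the examples outside $T$. Let $\varphi_v(\pi)$ be the sign of the $v$th term. The left side equals $\sum_v\E_Z[\1_{A_v}\E_\pi(\varphi_v\ell_T^\pi)]$. The inner expectation is at most $\psi_T$ outside an event of probability $2^{-B}$, and it is always at most $N^j$.

\subsection{Protocols and Cuts}\label{app:protocols}

We need a class of algorithms that is closed under fixing a prefix or a suffix of the stream. A \emph{protocol} is a deterministic algorithm with $S$ bits and at most $p$ passes, in which the initial state and the update rules of each pass may depend on the final states of all earlier passes. Its \emph{transcript} $u=(u_1,u_2,\dots)$ lists these final states. By adding idle passes, we may assume that there are exactly $p$ of them. A learner with fixed coins and a fixed hint is a protocol. For $\theta\ge1$, define the \emph{excess}
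\[
e_{n'}(\theta)=\sup\ \E_\pi\sum_u\big(P^\pi(u)-\theta P^0(u)\big)_+ ,
\]
where the supremum is over protocols on $h$-hard streams of length at most $n'$. The excess is nonincreasing in $\theta$ and nondecreasing in $n'$, and $e_1(N)=0$.

Cut the stream into a left part and a right part. Let $w_a$ be the state at the cut in pass $a$. The sequence $(w_1,u_1,\dots,w_p,u_p)$ is a conversation in which the two parts speak alternately. For a sequence $\tau$ of $r$ messages, the event that the conversation begins with $\tau$ is a product $A_\tau\times A'_\tau$. Here $A_\tau$ is the set of left parts that send the $w$'s in $\tau$ when given the $u$'s in $\tau$, and $A'_\tau$ is the analogous set of right parts. Each new message changes only the set of its sender.

Fix $r$ and a right part $z$. Then each $u_a$ is a function of $w_1,\dots,w_a$. So the sets $A_\tau$ with $z\in A'_\tau$ are exactly the transcript events of a protocol on the left part, with $\lceil r/2\rceil$ passes. Averaging over a null $z$ gives
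\begin{equation}\label{eq:restrict}
\E_\pi\sum_{\tau\text{ of length }r}P^0(A'_\tau)\big(P^\pi(A_\tau)-\theta P^0(A_\tau)\big)_+\le e_{n'}(\theta)
\end{equation}
whenever the left part has length at most $n'$. The same holds with the two sides exchanged. In that case the resulting protocol has $\lfloor r/2\rfloor$ passes.

\subsection{Doubling the Stream}

\begin{lemma}\label{lem:double}
For all $n'\ge1$ and $\theta\ge1$, we have $e_{2n'}(4\theta^2)\le8p\theta\,e_{n'}(\theta)$.
\end{lemma}

\begin{proof}
Cut the stream into two parts of length at most $n'$. Given $\pi$, stop the conversation at its first prefix $\tau$ for which
\[
P^\pi(A_\tau)>2\theta P^0(A_\tau)\qquad\text{or}\qquad P^\pi(A'_\tau)>2\theta P^0(A'_\tau).
\]
A complete conversation that is never stopped has likelihood ratio at most $4\theta^2$. Therefore $\sum_u(P^\pi(u)-4\theta^2P^0(u))_+$ is at most the $P^\pi$-probability of stopping.

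Suppose that we stop at message $r$, and that the left part sent it. The set $A'_\tau$ did not change at this message. So the first inequality holds and the second fails, which gives
\[
P^\pi(A_\tau)P^\pi(A'_\tau)\le2\big(P^\pi(A_\tau)-\theta P^0(A_\tau)\big)_+\cdot2\theta P^0(A'_\tau).
\]
By \eqref{eq:restrict}, the probability of stopping at message $r$, averaged over $\pi$, is at most $4\theta e_{n'}(\theta)$. Messages from the right are treated in the same way. Summing over the $2p$ messages proves the lemma.
\end{proof}

\subsection{Improving a Bound on the Likelihood Ratio}

\begin{lemma}\label{lem:improve}
Let $m\ge1$ be an integer with $2^{pS-mB}\le\epsilon$, and put $\theta_\star=\Lambda^{m+1}$. For all $n'\le n$ and $\theta\ge1$,
\[
e_{n'}(\theta_\star)\le\theta_\star\big(e_{n'}(\theta)+2\theta\epsilon\big).
\]
\end{lemma}

\begin{proof}
Fix a protocol. By appending ignored examples, assume that its stream has length $n'$. For each candidate transcript $u$, run all passes in parallel, giving pass $a$ the initial state and rules prescribed by $u_1,\dots,u_{a-1}$. Let $V_t$ be the tuple of states after $t$ examples. Then $V_t$ is a function of $V_{t-1}$ and $Z_t$. By induction on the passes, the true transcript is $u$ if and only if $V_{n'}=u$. Define
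\[
I_u=\1\{V_{n'}=u\},\qquad\chi_u(\pi)=\1\{P^\pi(u)>\theta_\star P^0(u)\},
\]
\[
R_t^\pi=\E_Z\Big[\prod_{s\le t}(1+\ell_s^\pi)\,\Big|\,V_t\Big],\qquad X_t=\E_\pi[\chi_uR_t^\pi].
\]
The variables $V_t,R_t^\pi,X_t$ depend on $u$, which we indicate by a superscript when summing over $u$. Note that $\sum_uI_u=1$, and that $R_t^\pi$ is the likelihood ratio of $V_t$. The quantity to be bounded is
\begin{equation}\label{eq:goal}
\sum_u\E_Z[I_uX^u_{n'}]-\theta_\star F,\qquad\text{where }F=\sum_uP^0(u)\,\E_\pi\chi_u .
\end{equation}

\paragraph{A recursion.} In the sums below, $T$ ranges over the $j$-element subsets of $[t]$, and $T^-=\min T-1$. Grouping the subsets of size at least $j$ by their $j$ largest elements gives
\[
\prod_{s\le t}(1+\ell_s^\pi)=\sum_{T'\subseteq[t],\,|T'|<j}\ell_{T'}^\pi+\sum_T\ell_T^\pi\prod_{s\le T^-}(1+\ell_s^\pi).
\]
Both $V_t$ and $\ell_T^\pi$ are determined by $V_{T^-}$ and the examples after $T^-$. Conditioning on $V_t$ and using \eqref{eq:low}, we therefore get
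\begin{equation}\label{eq:recursion}
R_t^\pi\le\Lambda+\sum_T\E_Z[R_{T^-}^\pi\ell_T^\pi\mid V_t].
\end{equation}

Let $\mathcal E_T$ be the event
\[
\big|\E_\pi[\chi_u\min(R_{T^-}^\pi,\theta)\,\ell_T^\pi]\big|>\theta\,\psi_T .
\]
The function $\varphi=\chi_u\min(R^\pi_{T^-},\theta)/\theta$ takes values in $[0,1]$. It is determined by $V_{T^-}$, which is independent of $Z_T$ under the null law. By Definition~\ref{def:extract},
\begin{equation}\label{eq:rare}
P^0(\mathcal E_T\mid V_{T^-})\le2^{-B}.
\end{equation}
On $\mathcal E_T$ we bound $\E_\pi[\chi_uR_{T^-}^\pi\ell_T^\pi]$ by $N^jX_{T^-}$. Off $\mathcal E_T$ we bound it by $\theta\psi_T+N^j\E_\pi(R_{T^-}^\pi-\theta)_+$. Multiplying \eqref{eq:recursion} by $\chi_u$ and averaging over $\pi$ now yields $X\le Y+\mathcal MX$, where
\begin{align*}
Y_t&=\Lambda\,\E_\pi\chi_u+\sum_T\E_Z\big[\theta\psi_T+N^j\E_\pi(R_{T^-}^\pi-\theta)_+\,\big|\,V_t\big],\\
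(\mathcal MX)_t&=N^j\sum_T\E_Z[X_{T^-}\1_{\mathcal E_T}\mid V_t].
\end{align*}
With the events $\mathcal E_T$ held fixed, $\mathcal M$ is a linear, order-preserving operator on sequences whose $t$th term is a function of $V_t$. Iterating gives
\begin{equation}\label{eq:unroll}
X\le\sum_{i<m}\mathcal M^iY+\mathcal M^mX .
\end{equation}

\paragraph{The last term.} By \eqref{eq:rare}, applying $\mathcal M$ to a nonnegative sequence multiplies its largest null expectation by at most $\Lambda2^{-B}$. Also $\E_ZX_t=\E_\pi\chi_u\le1$. There are at most $2^{pS}$ transcripts, so
\begin{equation}\label{eq:last}
\sum_u\E_Z[I_u(\mathcal M^mX)^u_{n'}]\le2^{pS}(\Lambda2^{-B})^m\le\Lambda^m\epsilon .
\end{equation}

\paragraph{The other terms.} For a family of nonnegative sequences indexed by $u$, put $\|Y\|=\max_t\sum_u\E_Z[I_uY_t^u]$. The indicator $I_u$ is determined by $V_t$ and the examples after $t$. Hence, for any function $\Phi$ of the first $t$ examples,
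\[
\E_Z\big[I_u\,\E_Z[\Phi\mid V_t]\big]=\E_Z[I_u\Phi].
\]
Using this identity and dropping $\1_{\mathcal E_T}$, we see that $\mathcal M$ increases $\|\cdot\|$ by a factor of at most $\Lambda$.

The same identity lets us bound the three parts of $\|Y\|$. The first contributes $\Lambda F$. Since $\psi_T$ does not depend on $u$ and $\sum_uI_u=1$, the second contributes at most $n^j\theta\epsilon$. For the third, cut the stream after $T^-$. If $\tau$ is the complete conversation with cut states $w$ and transcript $u$, then $A_\tau=\{V^u_{T^-}=w\}$. Therefore
\[
\sum_u\E_Z\big[I_u\,\E_\pi(R_{T^-}^{\pi,u}-\theta)_+\big]
=\E_\pi\sum_\tau P^0(A'_\tau)\big(P^\pi(A_\tau)-\theta P^0(A_\tau)\big)_+\le e_{n'}(\theta)
\]
by \eqref{eq:restrict}. Altogether, $\|Y\|\le\Lambda(F+\theta\epsilon+e_{n'}(\theta))$.

Since $\sum_{i<m}\Lambda^i\le\Lambda^m$, inequalities \eqref{eq:unroll} and \eqref{eq:last} give
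\[
\sum_u\E_Z[I_uX^u_{n'}]\le\theta_\star\big(F+\theta\epsilon+e_{n'}(\theta)\big)+\Lambda^m\epsilon .
\]
Substituting into \eqref{eq:goal} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:many}
If $n$ is a power of two and $\theta_\star$ is as in Lemma~\ref{lem:improve}, then $e_n(\theta_\star)\le(9p\theta_\star^3)^{\log n}\,\epsilon$.
\end{lemma}

\begin{proof}
Put $d_i=e_{2^i}(\theta_\star)$, so that $d_0=0$. For $i<\log n$, apply Lemma~\ref{lem:improve} with $\theta=4\theta_\star^2$, and then Lemma~\ref{lem:double}. This gives $d_{i+1}\le8p\theta_\star^2d_i+8\theta_\star^3\epsilon$. Thus $d_{i+1}+\epsilon\le9p\theta_\star^3(d_i+\epsilon)$, and the claim follows by induction.
\end{proof}

\subsection{A Direct Bound for Few Passes}

When $pS<B$, an induction on the passes avoids the exponent $\log n$.

\begin{lemma}\label{lem:few}
If $2^{pS-B}N^j\le\epsilon$, then $e_n(\Lambda)\le2\Lambda^{p+2}\epsilon$.
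\end{lemma}

\begin{proof}
For $a\le p$, let $d_a$ be the excess $e_n(\Lambda)$ restricted to protocols with $a$ passes. Then $d_0=0$. Consider a protocol with $a\ge1$ passes, and let $I_u$ indicate that its transcript is $u$. Group subsets by their $j$ \emph{smallest} elements and use \eqref{eq:low}:
\[
P^\pi(u)\le\Lambda P^0(u)+\sum_{|T|=j}\E_Z\Big[I_u\,\ell_T^\pi\prod_{s>\max T}(1+\ell_s^\pi)\Big].
\]
Fix $T$, and cut the stream after $\max T$. Let $\tau$ range over conversations with the last message $u_a$ removed. That message does not affect the left set. So the absolute values of the terms belonging to $T$, summed over $u$, are at most
\begin{align*}
\sum_\tau\big|\E_Z[\1_{A_\tau}\ell_T^\pi]\big|\,P^\pi(A'_\tau)
&\le\Lambda\sum_\tau P^0(A'_\tau)\big|\E_Z[\1_{A_\tau}\ell_T^\pi]\big|\\
&\quad+N^j\sum_\tau P^0(A_\tau)\big(P^\pi(A'_\tau)-\Lambda P^0(A'_\tau)\big)_+ .
\end{align*}
Average over $\pi$. For each fixed right part $z$, the sets $A_\tau$ with $z\in A'_\tau$ are at most $2^{pS}$ disjoint events. So the first term is at most $2\Lambda\epsilon$ by \eqref{eq:compress}. The second is at most $N^jd_{a-1}$, by \eqref{eq:restrict} with the sides exchanged and $r=2a-1$. Summing over $T$ gives $d_a\le2\Lambda^2\epsilon+\Lambda d_{a-1}$, which implies the claim.
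\end{proof}

\subsection{From Excess to Prediction Error}\label{app:accuracy}

\begin{lemma}\label{lem:accuracy}
Suppose that $2^{-B}N^j\le\epsilon\le1$ and $e_n(\epsilon^{-1/4})\le\epsilon^{1/2}$. Then a learner with an $H$-bit hint has advantage at least $\epsilon^{1/(4j)}$ with probability at most $3\cdot2^H\epsilon^{1/2}$.
\end{lemma}

\begin{proof}
Fix a predictor $\hat f$ for $\hop_i^k$. Take a block $T$ of $j$ examples with schedule $(i,k)$, and let $A$ be the event that $\hat f$ predicts all of their labels. For each of them, $\E_Z[\1\{\hat f(\sigma^t,x_t)=y_t\}\,\ell_t^\pi]=\adv^\pi(\hat f)$. Hence, by independence and \eqref{eq:compress},
\[
\E_\pi|\adv^\pi(\hat f)|^j=\E_\pi\big|\E_Z[\1_A\ell_T^\pi]\big|\le2\epsilon .
\]
For the cyclic target, the advantage is an average over $i$, so the same bound follows from Jensen's inequality. By Markov's inequality, a fixed predictor has advantage at least $\epsilon^{1/(4j)}$ for at most a $2\epsilon^{3/4}$ fraction of the tuples $\pi$.

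Now fix the coins, and hard-wire one value of the hint. The output is then determined by the transcript. So the success probability is at most
\[
\epsilon^{-1/4}\cdot2\epsilon^{3/4}+e_n(\epsilon^{-1/4})\le3\epsilon^{1/2}.
\]
The original learner succeeds only if one of its $2^H$ hard-wired versions does. Take a union bound and average over the coins.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By appending ignored examples and adjusting the constants, assume that $n$ is a power of two. Put $\lambda=\log(nN)$, so that $h\ge C\lambda^2\ge C\log N$.

For $N$ above an absolute constant, apply Proposition~\ref{prop:extract}(a) with $j=\lfloor\alpha_0N\rfloor$. For the remaining $N$, apply part (b). In both cases, for all large enough $C$, the examples are $(j,B,\epsilon)$-extracting with
\[
j\le N,\qquad B=c_0hN^2\log N,\qquad\epsilon=2^{-c_0hN},
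\]
where $c_0>0$ is an absolute constant that does not depend on $c$ or $C$. For large $C$ we also have $2^{-B}N^j\le\epsilon$.

Take $m=\lceil pS/B\rceil+1$, so that $2^{pS-mB}\le2^{-B}\le\epsilon$. The assumed bound on $pS$ gives $m+1\le\frac{ch}{c_0\lambda^2}+3$. Hence
\[
\lambda\log\theta_\star\le N\lambda^2(m+1)\le\Big(\frac c{c_0}+\frac3C\Big)hN .
\]
Moreover $9p\le9h^2N^3\le(hN)^5$, so
\[
\lambda\log(9p)\le5\sqrt{h/C}\,\log(hN)\le\frac{10}{\sqrt C}\,hN .
\]
Choose $c$ small and $C$ large. Then $\theta_\star\le\epsilon^{-1/4}$ and $(9p\theta_\star^3)^{\log n}\le\epsilon^{-1/2}$. Lemma~\ref{lem:many} gives $e_n(\epsilon^{-1/4})\le e_n(\theta_\star)\le\epsilon^{1/2}$. By Lemma~\ref{lem:accuracy}, the advantage is below $\epsilon^{1/(4j)}\le2^{-c_0h/4}\le2^{-ch}$, except with probability
\[
3\cdot2^{chN-c_0hN/2}\le2^{-chN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
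Let $c\le\alpha_0$ be sufficiently small. The hypotheses give $j\ge\sqrt N\ge1/c$ and $N\le\alpha^{-ch}\le N^{ch/2}$, so $h\ge2/c$. By Proposition~\ref{prop:extract}(a) and the bound $N^2\le\alpha^{-2ch}$, the examples are $(j,B,\epsilon)$-extracting with
\[
B=\tfrac1{50}hj^2\log N,\qquad\epsilon=\alpha^{hj/200}.
\]
The assumed bounds on $pS$ and $(nN)^p$ give
\[
2^{pS-B}N^j\le N^{-hj}\le\epsilon\qquad\text{and}\qquad\Lambda^{p+2}\le(nN)^{3pj}\le\alpha^{-3chj}\le\epsilon^{-1/4}.
\]
By Lemma~\ref{lem:few}, $e_n(\epsilon^{-1/4})\le e_n(\Lambda)\le2\epsilon^{3/4}\le\epsilon^{1/2}$. Lemma~\ref{lem:accuracy} now shows that the advantage is below $\alpha^{h/800}\le\alpha^{ch}$, except with probability $3\cdot2^{chj}\alpha^{hj/400}\le\alpha^{chj}$.
\end{proof}

\end{document}
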